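# Balanced Multipliers: A Short Proof of Group Robustness for Importance Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparameterized classifiers can do worse than random guessing on a minority group, and reweighting the loss does not repair this. Lu, Ji, Izzo and Ying proved that importance tempering does repair it in the spurious correlation model of Sagawa et al. Their proof uses seven lemmas and a case analysis of Gaussian integrals. We give a short proof from one observation: the majority and the minority carry asymptotically the same total Lagrange multiplier. The argument covers a wider range of temperatures and any positive variance of the core feature. We also give compact proofs of the accompanying theorems on implicit bias and minority collapse.

## 1 Introduction

A model that interpolates its training data can classify the majority by a spurious feature and memorize the rest. Sagawa et al. [2] exhibited a linear example in which this happens under both empirical risk minimization (ERM) and importance weighting. Lu, Ji, Izzo and Ying [1] proposed *importance tempering* (IT), which demands a larger margin on the minority. They proved that IT beats random guessing on every group of this example [1, Theorem 5 and Appendix D.2].

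We take this group robustness guarantee as the main theorem of [1]. The original proof bounds from below the norm of every separator that fails on some group. Our proof examines only the optimal separator. Its optimality conditions turn an *upper* bound on its norm into a guarantee for all groups, and one trial separator supplies that bound.

### 1.1 Related Works

**Spurious correlations.** The closest work is [1], which contains the only earlier proof of the main theorem that we know. We keep its limiting objective $F$ and its idea of bounding two coordinates by counting points in the Gaussian tails. Memorizing trial separators come from [2]. Norm comparisons and duality explain the failure of max-margin classifiers in [3, 4]. The papers [5, 6] study cost-sensitive margins, including a margin ratio equal to the imbalance ratio. Their signal grows with the sample size and every point is a support vector, so their results do not cover this example. Our balance identity is the analogue of the classical dual constraint for an SVM with an intercept [7].

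**Implicit bias and neural collapse.** The implicit bias theorem of [1] is deduced from Lyu and Li [8]; see [9] for a view of the dynamics on the sphere. The last-layer geometry at finite imbalance was determined in [10, 11]. Our proofs of these two companion results condense the arguments of [8] and [10, 11], and the underlying ideas belong to those papers.

### 1.2 Our Contributions

- We prove the main theorem from the KKT conditions, the law of large numbers and the standard singular value bound for Gaussian matrices (Appendices A.1 and A.2). This needs no estimates of individual multipliers and no case analysis.
- The argument in [1] needs a majority fraction of at least $27/28$, although its formal statement omits this condition. Our short proof covers that range. Appendix A.3 removes the condition, so the statement holds as printed.
- We give short direct proofs of the implicit bias and minority collapse theorems (Appendices B and C).

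## 2 Importance Tempering

### 2.1 Problem setup

Consider data $(x_i,y_i,g_i)_{i\le n}$ with labels $y_i=\pm1$ and groups $g_i$. Given a model $q(x,\theta)$ and temperatures $f[g]>0$, put
$$q_i(\theta)=f[g_i]\,y_i\,q(x_i,\theta),\qquad \mathcal L(\theta)=\frac1n\sum_i\omega_i e^{-q_i(\theta)},\qquad \omega_i\ge1 .$$
IT is the case $\omega\equiv1$, importance weighting is the case $f\equiv1$, and ERM has both.

### 2.2 Temperatures become margins

**Assumption 1.** Each $q_i$ is locally Lipschitz and positively homogeneous of degree $L>0$. It also admits a chain rule: along any absolutely continuous curve, at almost every time, $\frac{d}{dt}q_i(\theta)=\langle\zeta,\dot\theta\rangle$ for all $\zeta$ in the Clarke subdifferential $\partial q_i(\theta)$.

**Theorem 1** ([1, Theorem 1], [8]). *Under Assumption 1, let $\theta(t)$, $t\ge 0$, follow the gradient flow $\dot\theta\in-\partial\mathcal L(\theta)$, and suppose $\mathcal L(\theta(t_0))<1/n$ for some $t_0$. Then every limit point of $\theta(t)/\|\theta(t)\|$ as $t\to\infty$ is a positive multiple of a KKT point of*
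$$\min\tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_iq(x_i,\theta)\ge1/f[g_i]\ \text{ for all } i .$$

For a linear model on separable data, the loss is convex and the flow drives it to zero. The KKT point is then the unique minimum-norm separator, and it does not depend on $\omega$.

## 3 Importance Tempering for Spurious Correlations

### 3.1 The example

A group is a pair $(y,a)\in\{\pm1\}^2$. Within a group, the input $x=(x_c,x_s,x_n)$ has independent parts
$$x_c\sim\mathcal N(y,\sigma_c^2),\qquad x_s=a,\qquad x_n\sim\mathcal N(0,\sigma_n^2I_N/N).$$
The training points are independent. There are $n_{\rm maj}=pn$ with $a=y$ and $n_{\min}=(1-p)n$ with $a=-y$. Write $\rho=p/(1-p)$.

Let $w=(w_c,w_s,w_n)$ minimize $\|w\|$ subject to
$$y_i\,w\cdot x_i\ge m_i,\qquad m_i=1\text{ on the majority},\quad m_i=\lambda\text{ on the minority}.\tag{1}$$
ERM and importance weighting both correspond to $\lambda=1$.

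As in [1], the parameters $p\in(0,1)$ and $\lambda,\sigma_c,\sigma_n>0$ are fixed while $n\to\infty$. We assume only $N/n\to\infty$, whereas [1] takes $N$ to be a large power of $n$. "With high probability" means with probability tending to one, and hence at least $0.99$ for large $n$.

On a test point, $y\,w\cdot x$ is Gaussian. Its mean is
$$u=w_c+w_s\ \text{ on the majority groups},\qquad v=w_c-w_s\ \text{ on the minority groups}.$$
So the worst-group error is below $1/2$ if $u,v>0$, and above $1/2$ if $v<0$.

### 3.2 Theoretical Results

**Theorem 2** (Main theorem; [1, Theorem 5 and its formal version]). *Let $c_1=\frac14\big(1-\frac1{\sqrt{2\pi e}}\big)$.*

*(a) Suppose $\sigma_c=1$, $\lambda\ge1$ and*
$$\frac{p}{8(1-p)}+c_1\le\lambda\le\frac{1+1/\sqrt2}{8(1-p)}.$$
*Then $u,v>0$ with high probability, so IT beats random guessing on every group.*

*(b) Suppose $\sigma_c\ge1$, $\rho\ge200$ and $\lambda=1$. Then $v<0$ with high probability, so ERM and importance weighting do not.*

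In [1], $\lambda>1$ is a standing assumption and the formal proof has $\sigma_c=\sigma_n=1$. The failure of ERM and importance weighting is quoted there from [2], where $\rho\ge2000$. We prove it directly.

The heart of the proof is the following statement. Let $X\sim\mathcal N(1,\sigma_c^2)$ and define
$$\Lambda(t)=\rho\,\mathbb E(1-t-tX)_+^2+\sigma_c^2t^2 .$$

**Proposition 3.** *If $\Lambda(t)<\lambda\le\rho$ for some real $t$, then $u,v>0$ with high probability.*

**Remark 1.** Since $\Lambda(0)=\rho$ and $\Lambda'(0)=-4\rho$, the choice $\lambda=\rho$ works for every $p$ and every $\sigma_c$.

### 3.3 Why Does a Norm Bound Suffice?

Let $A$ and $B$ be the total Lagrange multipliers of the majority and the minority. The KKT conditions give
$$A-B=w_s,\qquad A+\lambda B=\|w\|^2 .$$
Since $w_s$ stays bounded, both totals are close to $\|w\|^2/(1+\lambda)$. When $\sigma_n=1$, the multiplier of a point is essentially the margin it receives from memorization. A small norm therefore limits the average memorized margin on both sides. The rest of the required margin must come from $u$ or $v$.

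## 4 Importance Tempering for Label Shift

In the layer-peeled model, the classifiers $w_k\in\mathbb R^d$ and the features $h_{k,i}\in\mathbb R^d$ are free variables, for $k\le K$ and $i\le n_k$. Let $K\ge4$ be even and $d\ge K-1$. Half of the classes have size $n_A$, the others have size $n_B$, and $R=n_A/n_B\ge1$. Put $\lambda_k=\sqrt{n_k}$. We minimize $\|W\|_F^2+\|H\|_F^2$ under one of three families of constraints, each imposed for all $j\ne k$ and $i\le n_k$.

**Theorem 4** ([1, Theorem 3]; finite $R$ as in [10, 11]). *In each case below, every global minimizer has $h_{k,i}=h_k$ independent of $i$.*

*(a) Under $(w_k-w_j)\cdot h_{k,i}\ge1$, distinct minority classes satisfy*
$$\|w_k-w_j\|^2\le2K\sqrt{2/(R+1)}\;\|w_k\|^2 .$$

*(b) Under $\lambda_k(w_k-w_j)\cdot h_{k,i}\ge1$, all distinct classes satisfy $\cos(h_j,h_k)=-1/(K-1)$ and $\|\lambda_kh_k\|^2=1-1/K$.*

*(c) Under $(\lambda_kw_k-\lambda_jw_j)\cdot h_{k,i}\ge1$, distinct minority classes satisfy $\|h_j\|=\|h_k\|$ and*
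$$\cos(h_j,h_k)=-\frac1{\frac K2(1+1/R)-1}\ \longrightarrow\ -\frac1{\frac K2-1}\qquad(R\to\infty).$$

**Remark 2.** Part (a) gives $w_k-w_j\to0$ under any normalization in which $W$ has a limit. In (b), equal lengths hold for the tempered features $\lambda_kh_k$. The informal statement in [1] omits the factor $\lambda_k$, but its Appendix C.2 obtains the same normalization as ours.

## 5 Discussion and Future Works

The group robustness of IT follows from the balance of multipliers and one trial separator. The balance identity uses the fact that the spurious feature is noiseless, as it is in [1]. It would be interesting to find a substitute when that feature has noise of constant order, or when $N$ is proportional to $n$. We have not revisited the generalization bound or the norm comparison in [1, Theorems 2 and 4].

## References

[1] Y. Lu, W. Ji, Z. Izzo, L. Ying. Importance tempering: Group robustness for overparameterized models. arXiv:2209.08745, 2022.

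[2] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.

[3] V. Nagarajan, A. Andreassen, B. Neyshabur. Understanding the failure modes of out-of-distribution generalization. ICLR, 2021.

[4] A. Puli, L. Zhang, Y. Wald, R. Ranganath. Don't blame dataset shift! Shortcut learning due to gradients and cross entropy. arXiv:2308.12553, 2023.

[5] T. Behnia, K. Wang, C. Thrampoulidis. On how to avoid exacerbating spurious correlations when models are overparameterized. ISIT, 2022.

[6] K.-W. Lai, V. Muthukumar. Sharp analysis of out-of-distribution error for "importance-weighted" estimators in the overparameterized regime. ISIT, 2024.

[7] C. Cortes, V. Vapnik. Support-vector networks. Machine Learning 20, 1995.

[8] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. arXiv:1906.05890, 2019.

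[9] S. Schechtman, N. Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668, 2025.

[10] C. Thrampoulidis, G. R. Kini, V. Vakilian, T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. NeurIPS, 2022.

[11] T. Behnia, G. R. Kini, V. Vakilian, C. Thrampoulidis. On the implicit geometry of cross-entropy parameterizations for label-imbalanced data. arXiv:2303.07608, 2023.

[12] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

## Appendix A. Proof of the Main Theorem

Here $o(\cdot)$ and $O(\cdot)$ are meant in probability, and $Z$ is standard normal with distribution function $\Phi$.

Put $X_i=y_ix_{c,i}$, which are independent copies of $X$, and $\varepsilon_i=y_ia_i$. Let $\Xi$ be the matrix with rows $y_ix_{n,i}$, and let $\eta=\Xi w_n$. The constraints (1) read
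$$w_cX_i+w_s\varepsilon_i+\eta_i\ge m_i.\tag{2}$$

For $n\le N$, the singular values of a standard Gaussian $n\times N$ matrix lie within $\sqrt n+\tau$ of $\sqrt N$ with probability at least $1-2e^{-\tau^2/2}$ [12, Theorem II.13]. Hence $G=\Xi\Xi^\top$ satisfies $\|G-\sigma_n^2I\|_{\rm op}=o(1)$.

### A.1 Proof of Proposition 3

Write $V=\sigma_n^2\|w\|^2/n_{\min}$ and
$$F(c,s)=\rho\,\mathbb E(1-s-cX)_+^2+\mathbb E(\lambda+s-cX)_+^2 .$$

**Step 1: a trial separator.** Fix $c,s$ and let $b_i=(m_i-cX_i-s\varepsilon_i)_+$. The vector $(c,s,\Xi^\top G^{-1}b)$ is feasible and has squared norm $c^2+s^2+b^\top G^{-1}b$. By the law of large numbers, $\|b\|^2/n_{\min}\to F(c,s)$. Since also $\|\eta\|^2\le\|G\|_{\rm op}\|w\|^2$,
$$V\le F(c,s)+o(1),\qquad \|\eta\|^2/n_{\min}\le F(c,s)+o(1).\tag{3}$$

**Step 2: $w_c$ and $w_s$ are bounded.** For some constant $\kappa>0$, with high probability, the majority and the minority each contain at least $\kappa n$ points with $X_i\le-1$ and at least $\kappa n$ with $X_i\ge1$. On one of these four sets, $w_s\varepsilon_i=-|w_s|$ and $w_cX_i\le-|w_c|$. There (2) gives $\eta_i\ge|w_c|+|w_s|$. As $\|\eta\|^2=O(n)$ by (3), we get $|w_c|+|w_s|=O(1)$.

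**Step 3: the multipliers balance.** The KKT conditions give $w=\sum_i\mu_iy_ix_i$, where $\mu_i\ge0$ vanishes unless constraint $i$ is tight. Let $A$ and $B$ be the sums of $\mu_i$ over the majority and the minority. The spurious coordinate gives $w_s=A-B$. The inner product with $w$ gives $\|w\|^2=A+\lambda B$. By Step 2, both $A$ and $B$ equal $\|w\|^2/(1+\lambda)+O(1)$.

The noise coordinates give $\eta=G\mu$, so $\|\eta-\sigma_n^2\mu\|=\|(I-\sigma_n^2G^{-1})\eta\|=o(\sqrt n)$. By Cauchy–Schwarz, the sum of $\eta_i$ over either the majority or the minority is therefore $n_{\min}V/(1+\lambda)+o(n)$.

Now average (2) over each of the two sets. The averages of $X_i$ tend to $1$ and $w_c=O(1)$, so
$$u\ge1-\frac{V}{\rho(1+\lambda)}-o(1),\qquad v\ge\lambda-\frac{V}{1+\lambda}-o(1).\tag{4}$$

**Step 4: conclusion.** Dropping the positive part in the second term of $F$ gives $F(t,t)\le\Lambda(t)+\lambda^2<\lambda(1+\lambda)$. By (3), $V/(1+\lambda)\le\lambda-\delta+o(1)$ for a constant $\delta>0$. Then (4) and $\lambda\le\rho$ give $v\ge\delta-o(1)$ and $u\ge\delta/\rho-o(1)$. ∎

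### A.2 Proof of Theorem 2

**(a)** The hypotheses give $1\le\lambda<\frac1{4(1-p)}$, so $p>3/4$ and $\lambda<\rho$. Suppose $\rho\ge26$. Since $z-1\le z^2/4$, we have $\mathbb E(Z-1)_+^2\le\mathbb EZ^4/32=3/32$. Also $c_1>3/16$, because $2\pi e>16$. Thus
$$\Lambda(1)\le\frac{3\rho}{32}+1\le\frac\rho8+\frac3{16}<\lambda,$$
and Proposition 3 applies.

This covers the whole range reached by the argument in [1], whose last step uses $1-14(1-p)\ge1/2$, that is, $\rho\ge27$. Smaller $\rho$ are treated in A.3.

**(b)** On the majority, (2) reads $\eta_i\ge1+v-w_c(1+X_i)$. Whatever the sign of $w_c$, a fraction at least $\Phi(-2)-o(1)$ of the majority has $w_c(1+X_i)\le0$. Since $\Phi(-2)>0.022$ and $F(0,1)=4$, (3) gives
$$0.022\,\rho\,(1+v)_+^2\le4+o(1).$$
For $\rho\ge200$ this forces $v<0$ with high probability. ∎

### A.3 Removing the restriction on the majority fraction

This subsection is needed only for part (a) with $\rho<26$. That range lies outside both the example of [2] and the proof in [1].

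From (3), (4) and $F(0,0)=\rho+\lambda^2$, we get $\rho(1+\lambda)u\ge\lambda(\rho-\lambda)-o(1)$. So only $v$ remains.

By (2), $\|\eta\|^2/n_{\min}$ is at least the empirical version of $F(w_c,w_s)$. The law of large numbers for $F$ is uniform on compact sets, where the empirical Lipschitz constants are $O(1)$. Steps 1 and 2 therefore give $F(w_c,w_s)\le\min F+o(1)$. The argument of Step 2 also shows that $F$ is coercive. It thus suffices to prove that every minimizer $(c,s)$ of $F$ has $k:=1+c-s>1$. We use only $\lambda\ge\max(1,\rho/8+c_1)$.

Write $X=1-Z$ and $\ell=1+\lambda$. Then $F=\rho\,\mathbb ES_1^2+\mathbb ES_2^2$, where
$$S_1=(k-2c+cZ)_+,\qquad S_2=(\ell-k+cZ)_+ .$$
Let $P_j=\mathbb P(S_j>0)$. Gaussian integration by parts gives $\mathbb E[ZS_j]=cP_j$. Stationarity in $k$ and $c$ then yields
$$\rho\,\mathbb ES_1=\mathbb ES_2=:m,\qquad 2m=c(\rho P_1+P_2).\tag{5}$$
It follows that $\rho\,\mathbb ES_1^2=km-c^2P_2$ and $\mathbb ES_2^2=(\ell-k)m+c^2P_2$, so $F=\ell m$. The variables $S_1,S_2$ cannot both vanish almost surely, so $m>0$. Hence $c>0$ and $k>0$.

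Suppose $k\le1$. By homogeneity, dividing $(c,k,\ell)$ by $k$ gives a minimizer for a value of $\lambda$ that is at least as large. So we may assume $k=1$.

Let $\psi(x)=\mathbb E(x+Z)_+$. It is a convolution of log-concave functions, so $h=\psi'/\psi=\Phi/\psi$ is nonincreasing. All numerical bounds below follow from the identities $\psi(x)=x+\psi(-x)$ and $\mathbb E(x+Z)_+^2=x\psi(x)+\Phi(x)$, together with these values, correct to five places:
$$\Phi(-0.3)=0.38209,\quad\psi(-0.3)=0.26676,\quad\Phi(-1.7)=0.04457,\quad\psi(-1.7)=0.01829,\quad c_1=0.18951 .$$

By (5), $h(1/c-2)+h(\lambda/c)=2$. Since $\lambda\ge1$ and $h(-0.3)+h(1.7)<1.44+0.56=2$, we must have $c>t:=1/1.7$.

Put $Y=(tZ-\lambda)_+$ and $M=t^2\,\mathbb E(Z-0.3)_+^2$. Then $m=\lambda+\mathbb E(cZ-\lambda)_+\ge\lambda+\mathbb EY$. By minimality,
$$(1+\lambda)m\le F(t,t)=\rho M+\lambda^2+t^2-\mathbb EY^2 .$$
Using $\lambda\ge1$ and $\rho\le8(\lambda-c_1)$, we obtain
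$$\lambda+2\,\mathbb EY+\mathbb EY^2\le8M(\lambda-c_1)+t^2 .$$
The left side is convex in $\lambda$. At $\lambda=1$ its value exceeds $1.026$ and its slope exceeds $0.88$. The right side is affine, with value below $1.024$ at $\lambda=1$ and slope below $0.84$. This is a contradiction for every $\lambda\ge1$. ∎

## Appendix B. Proof of Theorem 1

Homogeneity gives $\partial q_i(r\theta)=r^{L-1}\partial q_i(\theta)$ for $r>0$, and $\langle\zeta,\theta\rangle=Lq_i(\theta)$ for $\zeta\in\partial q_i(\theta)$. Both identities hold for gradients and pass to limits and convex hulls.

Put $Q=-\log(n\mathcal L)\le\min_iq_i$ and $\pi_i=\omega_ie^{Q-q_i}$, so that $\sum_i\pi_i=1$. Clarke's sum and chain rules give $\dot\theta=\mathcal L\sum_i\pi_i\zeta_i$ with $\zeta_i\in\partial q_i(\theta)$. With $r=\|\theta\|$, we have almost everywhere
$$\dot Q=\|\dot\theta\|^2/\mathcal L,\qquad r\dot r=L\mathcal L\sum_i\pi_iq_i(\theta)\ge L\mathcal LQ.\tag{6}$$
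So after $t_0$ we have $Q\ge Q(t_0)>0$, and $\dot r$ is locally bounded below by a positive constant. Moreover $r\to\infty$. Otherwise $\mathcal L$, and hence $r\dot r$, would stay bounded away from zero, which is impossible for bounded $r$.

Use $\tau=\log r$ as time, write primes for $d/d\tau$, and put $\xi=\theta/r$. Then $\dot\theta=\dot r(\xi+\xi')$ with $\xi'\perp\xi$. By (6), $Q'\ge LQ(1+\|\xi'\|^2)$, that is,
$$\big(\log(Q/r^L)\big)'\ge L\|\xi'\|^2 .$$
Now $Q/r^L\le\min_iq_i(\xi)$, which is bounded on the sphere. Hence $\int^\infty\|\xi'\|^2d\tau<\infty$, and $\min_iq_i(\xi)$ stays bounded away from zero.

Suppose $\xi(\tau_k)\to\bar\xi$ with $\tau_k\to\infty$. Choose times in $[\tau_k,\tau_k+1]$ at which the equations above hold and along which $\xi'\to0$. By Cauchy–Schwarz, $\xi\to\bar\xi$ along these times too. Equating the two formulas for $\dot\theta$ gives
$$\sum_i\pi_i\,r^{1-L}\zeta_i=L\Big(\sum_i\pi_iq_i(\xi)\Big)(\xi+\xi'),\qquad r^{1-L}\zeta_i\in\partial q_i(\xi).$$

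Let $\gamma=\min_iq_i(\bar\xi)>0$. Since $\pi_i\le\omega_i\exp\big(-r^L(q_i(\xi)-\min_jq_j(\xi))\big)$, we have $\pi_i\to0$ unless $q_i(\bar\xi)=\gamma$. Clarke subdifferentials are locally bounded and have closed graphs. Along a subsequence we therefore get $\sum_i\bar\pi_i\bar\zeta_i=L\gamma\bar\xi$ with $\bar\zeta_i\in\partial q_i(\bar\xi)$.

Thus $\gamma^{-1/L}\bar\xi$ is feasible and is a nonnegative combination of subgradients of its tight constraints. It is a KKT point. ∎

## Appendix C. Proof of Theorem 4

Averaging the features within a class preserves feasibility, and it strictly lowers the objective unless they already coincide. So $h_{k,i}=h_k$.

Let $W$ have rows $w_k$, let $\tilde H$ have columns $\sqrt{n_k}\,h_k$, and put $U=W\tilde H$. Each problem now minimizes $\|W\|_F^2+\|\tilde H\|_F^2$ subject to
$$U_{kk}-(z_k/z_j)\,U_{jk}\ge D_{kk}\qquad(j\ne k).\tag{7}$$
Here $z$ is a positive unit vector and $D$ is diagonal:

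- in (a), $z$ is constant and $D_{kk}=\sqrt{n_k}$;
- in (b), $z$ is constant and $D=I$;
- in (c), $z_k\propto n_k^{-1/2}$ and $D=I$.

Let $P=I-zz^\top$. The matrix $U=PD$ makes all of (7) tight. It is the only such matrix with $z^\top U=0$, since the columns of a difference of two tight matrices are parallel to $z$.

**A certificate.** Suppose $PD=SB$, where $S\succeq0$, $Sz=0$, $BB^\top=P$, and $B$ has negative off-diagonal entries. Then
$$\|W\|_F^2+\|\tilde H\|_F^2=2\langle B,U\rangle+\|\tilde H-W^\top B\|_F^2+\|z^\top W\|^2 .$$
Since $z^\top B=0$, the term $\langle B,U\rangle$ is the combination of the left sides of (7) with positive weights $-B_{jk}z_j/z_k$.

As $d\ge K-1$, we can choose $W$ with $WW^\top=S$ and set $\tilde H=W^\top B$. This makes (7) tight and both squares zero, so every minimizer must do the same. Hence every minimizer has $z^\top W=0$, $\tilde H=W^\top B$ and $WW^\top B=SB$. Multiplying by $B^\top$ gives $WW^\top=S$.

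**Parts (b) and (c).** Take $S=B=P$. Then $\tilde H^\top\tilde H=P$, so
$$n_k\|h_k\|^2=1-z_k^2,\qquad\cos(h_j,h_k)=-\frac{z_jz_k}{\sqrt{(1-z_j^2)(1-z_k^2)}} .$$
In (b), substitute $z_k^2=1/K$. In (c), substitute $z_k^{-2}=\frac K2(1+1/R)$ for the minority classes.

**Part (a).** Let $e$ have entries $1/\sqrt K$ on the majority classes and $-1/\sqrt K$ on the minority classes. Put $\Pi=P-ee^\top$ and $\beta=\|De\|=\sqrt{(n_A+n_B)/2}$. The projection $\Pi$ centers each of the two blocks, so it commutes with $D$ and annihilates $e$ and $De$. Take
$$S=\Pi D+\beta\,ee^\top,\qquad B=\Pi+ee^\top D/\beta .$$
Then $S\succeq0$, $Sz=0$, $SB=PD$ and $BB^\top=P$. An off-diagonal entry $B_{jk}$ equals $-D_{kk}/(K\beta)$ across blocks and $(D_{kk}/\beta-2)/K$ within a block. Both are negative, since $D_{kk}\le\sqrt2\,\beta$.

Hence $WW^\top=S$. For distinct minority classes this gives $\|w_k-w_j\|^2=2\sqrt{n_B}$ and $\|w_k\|^2\ge\beta/K$, which proves the claim. ∎
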